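# The Secure Capacity of Token-Based Offloading in Dense Device-to-Device Networks under One-Way Infectious Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In device-to-device (D2D) offloading, a compromised requester can infect the device that serves it. Xu, Chen, Liu and Shen showed that under uniformly random matching, no reward lifts effective participation above $1/\tau=\delta/\beta$, where $\beta$ is the infection probability and $\delta$ the recovery rate. We ask how far an operator can raise this ceiling by choosing who serves whom and when, without ever learning who is infected. Reciprocity is enforced by a supply of $m$ tokens per device. For a large, randomly mixing network with one-way infection, abundant encounters and rare outside attacks, we determine exactly which participation levels are compatible with a vanishing compromised fraction. For identical devices, the largest such level $C$ solves
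$$e^{-\delta/C}+\beta e^{-m\delta/C}=1 .$$
It exceeds $1/\tau$ at half a token per device and grows like $\delta m/\ln m$. We also obtain the whole capacity region for finitely many device types. For identical devices, tolerating persistent infection gives no further throughput if and only if $m$ is at least an explicit threshold. In that range, outside attacks of small rate $\epsilon$ cost a throughput of exact order $1/\ln(1/\epsilon)$.

## I. Introduction

D2D offloading lets a user equipment (UE) hand a computation to a nearby peer. The task data can carry malware, so the traffic that an operator wants to encourage also spreads an epidemic. Xu, Chen, Liu and Shen [1] modeled this with a Susceptible-Infected-Susceptible (SIS) process. In their steady state, the work delivered by healthy UEs is at most $1/\tau$ per UE. Their optimal reward therefore never makes the infection persistent, a conclusion they call "less is more".

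Two features of that model suggest a further question. The operator is the party that assigns tasks, although the analysis takes the assignment to be uniformly random. Moreover, infection passes only from requester to server. An operator that cannot see infections still knows who has served whom, and hence which UEs are likely to be clean. *How much more can it deliver by using this knowledge?*

The question needs a reciprocity requirement, since no virus can circulate if some UEs only request and the others only serve. We use the standard one, in which each task moves a token from the requester to the server. A token then travels in the same direction as the virus, but a token that rests with its holder becomes safer as the holder recovers. We compute exactly what this is worth.

All results concern the large-population limit of the stochastic SIS process with random encounters and one-way infection. The upper bounds hold at every encounter rate, while the constructions need a sufficiently high one. Our contributions are the following.

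(1) For finitely many UE types with different infection and recovery parameters, we find the region of participation levels that can be delivered securely as outside attacks become rare (Theorem 1). The converse covers every dispatcher that receives no information about infections, even one that knows all future encounters.

(2) For identical UEs, we find the largest throughput when any amount of infection is tolerated, in the same limit (Theorem 2). "Less is more" holds exactly when the token supply is at least a threshold $m^*>1$. Below it, the optimum is approached by protecting one part of the population and leaving the rest exposed.

(3) For identical UEs and $m\ge m^*$, we show that outside attacks of small rate $\epsilon$ cause a loss of exact order $1/\ln(1/\epsilon)$ (Theorem 3). If UEs respond to rewards as in [1], the limiting reward problem is that of [1] with $1/\tau$ replaced by the new capacity (Corollary 2).

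Section II discusses earlier work and Section III sets up the model. Section IV analyzes individual risks, and Section V derives the capacity region. Section VI treats the operator's optimum. Numerical examples and conclusions follow in Sections VII and VIII.

## II. Related Work

The closest work is [1], from which we take the attack model and the notion of effective participation. Its ceiling has a counterpart for general fixed contact patterns. Delmas, Dronnier and Zitt [2] proved, for deterministic heterogeneous SIS models, that scaling contacts by the healthy fractions of the maximal endemic equilibrium gives reproduction number exactly one.

For time-varying contacts, Valdano et al. [3] express the threshold of a given contact sequence through a matrix product. Sejunti, Taylor and Masuda [4] study a Parrondo effect of periodic switching, and Ogura and Preciado [5] allocate containment resources on temporal networks. Enright, Meeks and Skerman [6] reorder contacts to minimize reachability and prove that problem NP-hard. Ely, Galeotti and Steiner [7] optimize the rotation of workers. We know of no earlier determination of the best sustainable contact rate over all reciprocal schedules.

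Token systems have been studied for their incentive and stability properties [8]–[11]. In that work the token supply matters for economic reasons, and no infection is present.

Several of our tools have known origins. Letting data flow only toward less trusted parties is the principle of Biba's integrity model [12]. Inequality (3) below is the usual entropy bound behind variational formulas for principal eigenvalues [13]. Proposition 1(b) is an interaction-graph argument in the style of Graham and Méléard [14]. What we add is a potential carried by tokens as well as by UEs, together with schedules that attain the resulting bounds.

## III. System Model

### A. Network Model and Token Mechanism

There are $N$ UEs of $K$ types. Type $k$ has $w_kN$ members, rounded up or down, where $w_k>0$ and $\sum_k w_k=1$. Each ordered pair $(j,i)$ of distinct UEs has *encounters* at the times of an independent Poisson process of rate $\Lambda/N$. At an encounter, $j$ has a task that $i$ could serve. The operator either accepts the encounter or leaves the task to its edge server.

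UEs hold nonnegative integer numbers of tokens, at most $mN$ in total, with $m>0$. The operator chooses the initial allocation. An accepted task moves one token from $j$ to $i$, so $j$ must hold one. Thus no UE's consumption exceeds its contribution by more than its initial balance.

In [1], a contract limits the rate at which a UE serves. We say that a contract of level $a$ is *honored* if the UE's successive services are at least $1/a$ apart.

### B. Attack Model

Each UE is healthy or compromised. A healthy type-$k$ server becomes compromised with probability $\beta_k\in(0,1)$ when its requester is compromised. Servers never infect requesters. A compromised type-$k$ UE recovers at rate $\delta_k>0$. We write $\delta_{\max}=\max_k\delta_k$ and $\beta_{\min}=\min_k\beta_k$.

Each UE is also compromised from outside at rate $\epsilon>0$. This prevents the operator from simply waiting for the virus to disappear. Initially, UEs are compromised independently with the probability that holds in the absence of offloading,
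$$\underline\theta_k=\epsilon/(\epsilon+\delta_k).$$

A task is *useful* if its server is healthy on accepting it. Infection states are private, and the operator does not learn whether a task was useful. The token moves in either case.

### C. Problem Formulation

A *dispatcher* selects the accepted encounters, subject to the token constraint, as a function of the entire encounter process and independent randomness. Let $\mathcal I$ denote this information. It is independent of the initial states, recoveries, outside attacks and transmission coins.

Over a horizon $[0,t]$, let $E_k$ be the expected number of useful tasks served by type $k$, divided by $w_kNt$. This is the effective participation level. Let $\Theta$ be the expected compromised fraction, averaged over $[0,t]$.

**Definition 1.** Given $m$ and $\epsilon$, an *operating point* is a limit of $(E_1,\dots,E_K,\Theta)$ along a sequence of dispatchers with $N,t\to\infty$. The encounter rate $\Lambda$ is fixed along the sequence and may be any finite number.

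**Definition 2.** A vector $(a_1,\dots,a_K)\ge0$ is *securely achievable* if, for every $\xi>0$ and all sufficiently small $\epsilon$, some operating point has $\Theta\le\xi$ and $|E_k-a_k|\le\xi$ for all $k$.

## IV. Individual Infection Risks

### A. Risk Dynamics

Let $X_i$ indicate that UE $i$ is compromised. Its *risk* is $\theta_i=\mathbb P(X_i=1\mid\mathcal I)$. For an accepted encounter $e=(j,i)$, let $c_e=\operatorname{Cov}(X_i,X_j\mid\mathcal I)$, evaluated just before $e$.

**Proposition 1.**

(a) *A type-$k$ UE always has $\theta_i\ge\underline\theta_k$. Between its services,*
$$\dot\theta_i=-(\epsilon+\delta_k)(\theta_i-\underline\theta_k)\in[-\delta_k\theta_i,\,0]. \tag{1}$$
*When it serves $j$, its risk jumps to*
$$\theta_i^+=\theta_i+\beta_k(1-\theta_i)\theta_j-\beta_kc_e\in[\theta_i,\ \theta_i+\beta_k\theta_j]. \tag{2}$$

(b) *For fixed $\Lambda$ and $\epsilon$ there are numbers $\omega_N\to0$ such that, for every dispatcher and horizon, $\mathbb E\sum_e|c_e|\le\omega_NNt$.*

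*Proof.* Between services, $\dot\theta_i=\epsilon(1-\theta_i)-\delta_k\theta_i$. At a service, the risk increases by $\beta_k\mathbb P(X_i=0,X_j=1\mid\mathcal I)$. This gives (a).

For (b), represent recoveries and outside attacks by Poisson marks, and regard each transmission coin as belonging to the server. Fix $\Delta>0$ and an encounter $(j,i)$ at time $t_e$. Let $V_i$ consist of $i$ and all UEs from which a time-ordered chain of encounters in $[t_e-\Delta,t_e)$ leads to $i$. Let $\tilde X_i\le X_i$ be the state of $i$ if all UEs are reset to healthy at time $t_e-\Delta$. If $t_e\le\Delta$, put $\tilde X_i=X_i$.

If $\tilde X_i\ne X_i$, some infection path runs from time $t_e-\Delta$ to $i$ at time $t_e$, and no such path carries an outside attack. Condition on everything except the outside attacks and select one such path. Its duration is $\Delta$, so
$$\mathbb P(\tilde X_i\ne X_i\mid\mathcal I)\le e^{-\epsilon\Delta}.$$
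Given $\mathcal I$, the variable $\tilde X_i$ depends only on randomness belonging to $V_i$. Hence
$$|c_e|\le2e^{-\epsilon\Delta}+\mathbf 1\{V_i\cap V_j\ne\emptyset\}.$$

Explore the two sets backward in time. Until they meet, their total size is dominated by a rate-$\Lambda$ Yule process $Y$ started from two individuals, which has $\mathbb EY^2\le6e^{2\Lambda\Delta}$ throughout the window. They meet at rate
$$2\Lambda|V_i||V_j|/N\le\Lambda Y^2/(2N).$$
Encounters arrive at total rate at most $\Lambda N$, independently of the past. We may therefore take
$$\omega_N=\Lambda\big(2e^{-\epsilon\Delta}+3\Lambda\Delta e^{2\Lambda\Delta}/N\big),\qquad \Delta=\frac{\ln N}{4\Lambda}. \qquad\blacksquare$$

Part (b) says that the dispatcher cannot exploit correlations, because UEs that meet rarely share a recent history.

### B. The Cost of a Single Task

In this subsection we drop the type index. For $p\in(0,1)$, let
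$$h(p)=p\ln\frac1p+(1-p)\ln\frac{\beta}{1-p}.$$
Concavity of the logarithm gives, for $x,y>0$,
$$\ln(x+\beta y)\ge p\ln x+(1-p)\ln y+h(p), \tag{3}$$
with equality if and only if $x/p=\beta y/(1-p)$.

We assign a potential $F(\theta)$ to a UE of risk $\theta$, and a potential $G(\theta)$ to each token that it holds. Suppose a server of risk $\theta$ serves an independent requester of risk $\phi$. The server's new risk is $\theta'=\theta+\beta(1-\theta)\phi$, and the task is useful with probability $1-\theta$. Define the *slack* of a triple $(F,G,h)$ by
$$S(\theta,\phi)=F(\theta')-F(\theta)+G(\theta')-G(\phi)-h\,(1-\theta). \tag{4}$$

**Proposition 2.** *Let $h=h(p)$. In each of the following cases, $S\ge0$ on $(0,1]^2$.*

(a) *$p\in(0,1)$ is arbitrary, $F(\theta)=p\ln\theta+(1-p)\theta/\beta$, and $G(\theta)=(1-p)\ln\theta$.*

(b) *$0<h\le\beta p$, $F(\theta)=p\ln\theta$, and*
$$G(\theta)=\int_1^\theta\gamma(v)\,\frac{dv}{v},\qquad \gamma(v)=\min\Big\{1-p,\ h\,\frac{1-v}{1-\beta v}\Big\}.$$

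*Proof.* Put $q=1-\theta$.

(a) Since $\theta'=q(\theta+\beta\phi)+\theta\cdot\theta$, concavity and (3) give
$$\ln\theta'\ge q\,[p\ln\theta+(1-p)\ln\phi+h]+\theta\ln\theta .$$
Therefore
$$S=\ln\theta'-p\ln\theta-(1-p)\ln\phi+(1-p)q\phi-hq\ \ge\ (1-p)\Big[q\phi-\theta\ln\frac\phi\theta\Big].$$
The bracket is nonnegative because $\theta\ln(\phi/\theta)\le\phi-\theta\le q\phi$.

(b) Put $s=\phi/\theta'$ and $\mu=\min\{1-p,hq\}$. Then
$$\theta/\theta'=1-\beta qs,\qquad q=\frac{1-\theta'}{1-\beta\phi}.$$
The second identity shows that $\gamma(v)\le\mu$ when $\theta'\le v\le\phi$, and that $\gamma(v)\ge\mu$ when $\phi\le v\le\theta'$. In both cases $G(\phi)-G(\theta')\le\mu\ln s$. It remains to prove
$$-p\ln(1-\beta qs)-\mu\ln s\ge hq. \tag{5}$$

If $\mu=hq$, this follows from
$$-p\ln(1-\beta qs)\ge p\beta qs\ge hqs\ge hq(1+\ln s).$$
If $\mu=1-p<hq$, apply (3) with $x=1-\beta qs$ and $y=qs$. The left side of (5) is then at least
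$$h+(1-p)\ln q\ \ge\ h+hq\ln q\ \ge\ hq,$$
since $q\ln q\ge q-1$. $\blacksquare$

Each useful task thus raises the total potential by at least $h$. Only recovery can lower the potential again, and (1) limits how fast it does so.

## V. Interdependent Risks and Secure Capacity

### A. A Bound for Arbitrary Dispatchers

The next statement allows a UE's first token to carry $G$ and its further tokens to carry a smaller potential $\tilde G$. Only Theorem 3 uses this freedom. Elsewhere $\tilde G=G$, and the second condition in (6) follows from the first.

**Proposition 3.** *Let $F_1,\dots,F_K$, $G$ and $\tilde G\le G$ be nondecreasing Lipschitz functions on $[\min_k\underline\theta_k,1]$. Suppose that almost everywhere, for nonnegative constants $f_k,f,g,\tilde g$,*
$$\theta F_k'\le f_k+f\theta,\qquad \theta G'\le g,\qquad \theta\tilde G'\le\tilde g\le g .$$
*Let $S_k$ be the slack of $(F_k,G,h_k)$ with $\beta=\beta_k$, where $h_k$ is real. Suppose that on this interval*
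$$S_k(\theta,\phi)\ge0,\qquad S_k(\theta,\phi)+\tilde G(\theta')-G(\theta)\ge0 . \tag{6}$$
*Then every operating point satisfies*
$$\sum_kw_k(h_kE_k-\delta_kf_k)\le\delta_{\max}\,(f\Theta+\tilde gm+g-\tilde g). \tag{7}$$

*Proof.* Let UE $i$ have type $k(i)$ and balance $b_i$. Define
$$\Phi=\sum_i\Big[F_{k(i)}(\theta_i)+\min\{b_i,1\}\,G(\theta_i)+(b_i-1)_+\,\tilde G(\theta_i)\Big].$$
At all times $|\Phi|$ is at most a constant times $N$. There are at most $mN$ tokens, of which at most $N$ are first tokens. By (1), between tasks,
$$-\dot\Phi\le\sum_i\delta_{k(i)}f_{k(i)}+\delta_{\max}\Big(f\sum_i\theta_i+\tilde gmN+(g-\tilde g)N\Big).$$

Now let a type-$k$ UE $i$ serve $j$. The requester's term falls by at most $G(\theta_j)$. If $b_i=0$, the server's term rises by
$$F_k(\theta_i^+)-F_k(\theta_i)+G(\theta_i^+).$$
If $b_i\ge1$, it rises by at least this amount plus $\tilde G(\theta_i^+)-G(\theta_i)$, because $\tilde G$ is nondecreasing. By (2), replacing $\theta_i^+$ with $\theta_i+\beta_k(1-\theta_i)\theta_j$ changes these expressions by $O(|c_e|)$. Hence (6) shows that $\Phi$ jumps by at least
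$$h_k(1-\theta_i)-O(|c_e|).$$

Sum the jumps and the drift over $[0,t]$, take expectations, and divide by $Nt$. The boundary terms vanish as $t\to\infty$. The covariance terms vanish by Proposition 1(b). What remains is (7). $\blacksquare$

### B. From Periodic Schedules to Dispatchers

A *rota* consists of finitely many *groups*, each with a type, and a cyclic list of steps. A step is either a *task* $j\to i$ between two distinct groups or a *wait* of some length $T>0$. At each place in the list, each group has a nonnegative integer balance and a risk bound $x\ge\underline\theta$. They obey the following rules, with parameters taken from the group's own type.

- A task moves one token from $j$ to $i$. The new bounds satisfy $x_i^+\ge x_i+\beta x_j$, and no bound decreases.
- A wait preserves balances, and each new bound satisfies $x^+\ge\underline\theta+e^{-\delta T}(x-\underline\theta)$.

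**Proposition 4.** *Consider a rota with $J_k$ groups of type $k$, total balance $M$, total wait $P>0$, and $s_k$ tasks served by type $k$. Let $\bar x\le1$ be at least every risk bound and every $\underline\theta_k$. Suppose $\alpha>0$ satisfies $\alpha J_k\le w_k$ for all $k$ and $\alpha M\le m$. Put*
$$A_k=\frac{\alpha s_k}{w_kP}.$$
*For every $\xi>0$ and all sufficiently large $\Lambda$, there is an operating point with*
$$\Theta\le\bar x,\qquad (1-\bar x)A_k-\xi\le E_k\le A_k .$$
*Its dispatchers use no future information. Successive services of a UE are separated by at least the total wait between the corresponding steps.*

*Proof.* Fill each group with $\nu=\lfloor\alpha N\rfloor$ UEs, each holding the group's initial balance. The remaining UEs are idle. Every active UE has a pointer into the list, initially at the first step.

A global clock cycles through the $Q$ steps. It gives each wait its own length, and each task a slot of length $\zeta$. A UE is *due* if its pointer is at the current step. During a task $j\to i$, accept every encounter from a due member of $j$ to a due member of $i$, and advance both pointers. Due members of other groups advance at the end of the slot, as do all due UEs after a wait. Unmatched UEs keep their pointers until the clock returns.

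Risks do not increase between services. By induction using Proposition 1(a), each UE has the balance prescribed at its pointer and at most the prescribed risk. This proves feasibility, the bound on $\Theta$ and the spacing claim. Each step is executed at most $\nu$ times per cycle, so $E_k\le A_k$.

It remains to bound the delays. During a task slot, let $Z$ be the smaller of the two numbers of UEs still due. It decreases by one at rate at least $\Lambda Z^2/N$, so
$$\frac{d}{dt}\mathbb EZ\le-\frac\Lambda N(\mathbb EZ)^2 .$$
At the end of the slot, therefore, $\mathbb EZ\le N/(\Lambda\zeta)$.

After a slot in the $r$-th cycle, define a group's *deficit* as $r\nu$ minus the total number of times its members have completed that step. It equals the group's previous deficit plus the number of its members left at the step. The two groups of a task have completed it equally often, so their new deficits agree. Hence the largest deficit grows by at most the final value of $Z$ in a task slot, and does not grow in a wait.

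In $r$ cycles, each task is therefore executed at least $r(\nu-QN/(\Lambda\zeta))$ times in expectation. A cycle lasts at most $P+Q\zeta$, and each execution is useful with conditional probability at least $1-\bar x$. Take $\zeta$ small, then $\Lambda$ large, and pass to a convergent subsequence as $N,t\to\infty$. $\blacksquare$

### C. The Secure Capacity Region

Define
$$\psi_k(a)=a\ln\frac{\beta_k}{1-e^{-\delta_k/a}},\qquad \psi_k(0)=0.$$
Dropping the index, (3) with $x=e^{-\delta/a}$ and $y=(1-x)/\beta$ yields
$$\psi(a)=\sup_{0<p<1}\frac{h(p)\,a-\delta p}{1-p}. \tag{8}$$
For $a>0$ the unique maximizer is $p=e^{-\delta/a}$. The formula also holds at $a=0$. In particular, the continuous function $\psi$ is convex.

**Theorem 1.** *A vector $(a_1,\dots,a_K)\ge0$ is securely achievable if and only if*
$$\sum_kw_k\psi_k(a_k)\le m\,\delta_{\max}. \tag{9}$$
*If all $a_k>0$, the dispatchers can be chosen to honor contracts of level $a_k$. Moreover, for every $\epsilon>0$, every operating point satisfies*
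$$\sum_kw_k\psi_k(E_k)\le\delta_{\max}\Big(m+\frac{\Theta}{\beta_{\min}}\Big). \tag{10}$$

*Proof.* **Converse.** For each type choose $p_k\in(0,1)$, and divide the triple of Proposition 2(a) by $1-p_k$. All types then have the same token potential $G=\ln\theta$. Apply Proposition 3 with
$$f_k=\frac{p_k}{1-p_k},\qquad f=\frac1{\beta_{\min}},\qquad g=\tilde g=1 .$$
Maximizing over the $p_k$ by (8) gives (10), and hence the necessity of (9).

**Achievability.** The set (9) is convex and the inequality is strict at $0$. Each of its points is therefore a limit of positive rational vectors that satisfy (9) strictly. A positive point is such a limit from below. Since the securely achievable set is closed, it suffices to treat these rational vectors.

Choose numbers $y_k>\psi_k(a_k)/a_k$ and $m'\in(0,m)$ with $\sum_kw_ka_ky_k<m'\delta_{\max}$. The first condition says that
$$e^{-\delta_k/a_k}+\beta_ke^{-y_k}<1. \tag{11}$$
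Choose $T>0$ so that every $n_k=1/(a_kT)$ is an integer. A *frame* is a list of tasks followed by a wait $T$. A *station* of type $k$ consists of $n_k$ groups, which take turns being on duty for one frame.

Let $\ell$ be large, and let $k^*$ be a type with recovery rate $\delta_{\max}$. Put
$$u_k=\lfloor\ell w_ka_k\rfloor,\qquad B=n_{k^*}\lceil\sqrt\ell\,\rceil,\qquad R=\lceil m'\ell/(BT)\rceil .$$
The rota has two parts.

- The *ladder* has $u_k$ stations of each type $k$, numbered $1,\dots,U$ in any order.
- There are $R+2$ *banks*, each a station of type $k^*$. A bank repeatedly collects for $B$ frames, rests for $RB$ frames, and pays for $B$ frames. The banks are staggered so that one collects and one pays in every frame.

In each frame, one token passes from the paying bank through stations $1,\dots,U$, in that order, to the collecting bank. Each bank group later pays exactly what it collected. The balances are thus periodic and nonnegative, with total $M=(R+1)B$.

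For the risk bounds, put $x_0=\sqrt\epsilon$, and put $x_r=e^{y_k}x_{r-1}$ when station $r$ has type $k$. A group in station $r$ has bound $x_r$ just after serving. This bound decays by the wait rule until its next service, which comes after a total wait of $1/a_k$. The assignment is consistent provided that
$$\underline\theta_k+e^{-\delta_k/a_k}x_r+\beta_kx_{r-1}\le x_r .$$
For fixed $\ell$ and small $\epsilon$, this follows from (11) and $\underline\theta_k=O(\epsilon)$.

A bank group has bound $x_0$ from the end of its rest until it starts collecting. After collecting, its bound is at most $x_0+Bx_U$. Here
$$\ln(x_U/x_0)=\sum_ku_ky_k=\ell\sum_kw_ka_ky_k+O(1).$$
After resting, its bound is at most
$$\underline\theta_{k^*}+e^{-\delta_{\max}m'\ell}(x_0+Bx_U).$$
This is at most $x_0$ when $\ell$ is large and then $\epsilon$ is small. We thus have a rota with $\bar x\to0$ as $\epsilon\to0$.

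Finally,
$$J_k\le\ell w_k/T+O(\sqrt\ell),\qquad M=m'\ell/T+O(\sqrt\ell).$$
So $\alpha=(1-\xi)T/\ell$ is admissible in Proposition 4 for any $\xi\in(0,1)$ and all large $\ell$. Type $k$ serves $u_k$ or $u_k+1$ tasks per frame, which gives $A_k\to(1-\xi)a_k$. Every type-$k$ group waits at least $1/a_k$ between services, so the contracts are honored. $\blacksquare$

Condition (9) is a balance of log-risk. A UE working at level $a$ raises the log-risk of each token it handles by $\psi(a)/a$, while a resting token loses log-risk at rate at most $\delta_{\max}$. The right side of (9) does not depend on how common the fastest-recovering type is. An arbitrarily small share of such UEs can hold the resting tokens of the whole network.

**Corollary 1.** *If $K=1$, the securely achievable levels form the interval $[0,C(m)]$, where $C(m)$ is the unique positive solution of*
$$e^{-\delta/C}+\beta e^{-m\delta/C}=1. \tag{12}$$
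*The function $C$ is continuous and increasing. With $\tau=\beta/\delta$,*
$$C(0+)=\frac{\delta}{-\ln(1-\beta)},\qquad C(\tfrac12)=\frac{\delta}{2\operatorname{arsinh}(\beta/2)}>\frac1\tau,\qquad C(1)=\frac{\delta}{\ln(1+\beta)},$$
*and $C(m)\sim\delta m/\ln m$ as $m\to\infty$.*

*Proof.* The ratio $\psi(a)/a$ increases from $\ln\beta<0$ to infinity. Hence $\psi$ is strictly increasing wherever it is positive, and $\psi(C)=m\delta$ has a unique solution. This equation is (12). The special values follow by substitution, and the asymptotics follow from $\psi(a)\sim a\ln a$. $\blacksquare$

## VI. Optimal Mechanism Design

Throughout this section the UEs are identical, so $K=1$.

### A. When Less Is More

Let $\bar C_\epsilon(m)$ be the supremum of $E$ over all operating points, with no restriction on $\Theta$ or on contracts.

The number $p_m=e^{-\delta/C(m)}$ increases from $1-\beta$ to $1$ as $m$ runs over $(0,\infty)$. On that range of $p$,
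$$\frac{d}{dp}\,\frac{h(p)}p=-\frac1{p^2}\ln\frac\beta{1-p}<0,$$
and $h(p)/p$ falls from $-\ln(1-\beta)>\beta$ to $0$. There is therefore a unique $m^*$ with
$$h(p_{m^*})=\beta\,p_{m^*}. \tag{13}$$
It depends only on $\beta$. It exceeds $1$, because $h(p_1)=\ln(1+\beta)>\beta/(1+\beta)=\beta p_1$.

**Theorem 2.** *Define*
$$\bar C(m)=\begin{cases}\dfrac1\tau+\dfrac m{m^*}\Big(C(m^*)-\dfrac1\tau\Big),&0<m<m^*,\\[2mm] C(m),&m\ge m^*.\end{cases}$$
*Then $\bar C_\epsilon(m)\le\bar C(m)$ for every $\epsilon>0$, and $\bar C_\epsilon(m)\to\bar C(m)$ as $\epsilon\to0$. For $m<m^*$ we have $\bar C(m)>C(m)$.*

*Proof.* For $p\in(1-\beta,1)$, let
$$\mathcal L_p(m)=\frac{\delta\,(p+(1-p)m)}{h(p)}.$$
By (8), $C(m)\le\mathcal L_p(m)$, with equality exactly when $p=p_m$. By (13), $\mathcal L_{p_{m^*}}(0)=1/\tau$. Hence
$$\bar C(m)=\mathcal L_p(m)\qquad\text{for } p=\max\{p_m,p_{m^*}\}.$$
This proves the strict inequality for $m<m^*$. This $p$ also satisfies $0<h(p)\le\beta p$. Propositions 2(b) and 3, with $f_1=p$, $f=0$ and $g=\tilde g=1-p$, then give $E\le\mathcal L_p(m)$.

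For $m\ge m^*$, Corollary 1 supplies the matching lower bound. For $m<m^*$, fix a small $\xi>0$, put $\lambda=(m-\xi)/m^*$, and form two separate pools.

The *protected pool* runs the rota of Theorem 1 for supply $m^*$, with $\alpha$ multiplied by $\lambda$. It uses at most $\lambda N$ UEs and $(m-\xi)N$ tokens. For small $\epsilon$ and all large $\Lambda$, its contribution to $E$ is arbitrarily close to $\lambda C(m^*)$.

The *exposed pool* has $\lfloor(1-\lambda)N\rfloor$ other UEs, of which $\lfloor\xi N\rfloor$ hold one token each. An encounter inside this pool is accepted whenever the requester has a token and the server has none. Along a convergent subsequence, let $E'$ be the pool's contribution to $E$. Let $\chi$ be its mean number of healthy UEs divided by $N$. Counting encounters with healthy servers that hold no token gives
$$E'\ge\Lambda\xi(\chi-\xi).$$
Balancing recoveries against infections gives
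$$\delta(1-\lambda-\chi)\le\beta E'+\epsilon .$$
Take $\Lambda\xi^2\ge1/\tau$. If $\chi\ge2\xi$, the first inequality gives $E'\ge1/\tau$. Otherwise the second gives $E'\ge(1-\lambda-2\xi)/\tau-\epsilon/\beta$.

Add the two contributions, and let $\epsilon\to0$ and then $\xi\to0$. The resulting lower bound is $\bar C(m)$. $\blacksquare$

An almost fully infected population delivers nearly $1/\tau$ with almost no tokens. When tokens are scarce, throughput is maximized by concentrating them on part of the network. Once $m\ge m^*$, tolerating infection brings no gain.

### B. The Cost of Outside Attacks

**Theorem 3.** *Let $m\ge m^*$. There are constants $c_1,c_2>0$, depending on $\beta,\delta,m$, such that for all sufficiently small $\epsilon$,*
$$\frac{c_1}{\ln(1/\epsilon)}\le C(m)-\bar C_\epsilon(m)\le\frac{c_2}{\ln(1/\epsilon)} .$$
*The right inequality is achieved by operating points with $\Theta=O(\sqrt\epsilon)$.*

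*Proof.* Put $L=\ln(1/\underline\theta)$, so that $L\sim\ln(1/\epsilon)$.

**Right inequality.** Let $\kappa=\delta/C(m)$ and fix an integer $d>m-1$. Put $\sigma=(m-1)\kappa/d\in(0,\kappa)$ and $T=(\kappa-\sigma)/\delta$. Equation (12) becomes
$$e^{-\delta T}(1+\beta e^{-\sigma d})=e^\sigma. \tag{14}$$
Let $\ell=\lfloor L/(2\sigma)\rfloor$, which exceeds $d$ for small $\epsilon$. Define
$$x_z=\underline\theta\sum_{l=0}^{z+d}e^{\sigma l}\quad(0\le z\le\ell+d),\qquad R=\Big\lceil\frac{\ln(x_{\ell+d}/\underline\theta)}{\delta T}\Big\rceil,\qquad n=\ell+d+R.$$

Place $n$ groups at positions $0,\dots,n-1$. A frame consists of the tasks $z\to z+d$ for $z=\ell-1,\dots,0$, in that order, followed by a wait $T$. Every group then moves up one position modulo $n$. At the start of a frame, the balance at position $z$ is
$$\begin{cases}d+1-z,&0\le z\le d,\\ 1,&d\le z\le\ell,\\ 1+z-\ell,&\ell\le z\le\ell+d,\\ d+1,&z\ge\ell+d.\end{cases}$$
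Each frame reproduces these balances, and their total is $M=n+d^2+dR$.

Use $x_z$ as the risk bound at position $z$ at the start of a frame. Within a frame, every group requests before it serves. Also $x_{z-d}\le e^{-\sigma d}x_z$. By (14), a group at $z<\ell+d$ therefore ends the frame with bound at most $\underline\theta+e^\sigma x_z=x_{z+1}$. The last $R$ positions have no tasks, and they reduce $x_{\ell+d}$ to at most $2\underline\theta\le x_0$. This is a rota with $\bar x=O(\sqrt\epsilon)$.

We have
$$R=\frac{\sigma\ell}{\kappa-\sigma}+O(1),\qquad n=\frac{\kappa\ell}{\kappa-\sigma}+O(1),\qquad M=mn+O(1).$$
With $\alpha=\min\{1/n,\,m/M\}$, the rate in Proposition 4 is $\alpha\ell/T=C(m)+O(1/L)$, as required.

**Left inequality.** Take $p=p_m$, and take $h,F,G,\gamma$ from Proposition 2(b). The function $\gamma$ is continuous, nonincreasing, positive below $1$ and zero at $1$. Choose $0<v_0<v_1<1$ with $\gamma(v_0)\le(1-p)/2$. Put
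$$\gamma_1=\gamma(v_1),\qquad s_1=e^{-(h+1)/\gamma_1},\qquad \eta=\min\Big\{1,\ \gamma_1\beta(1-v_1)s_1,\ \frac{1-p}4\ln\frac{v_1}{v_0}\Big\}.$$
These constants do not depend on $\epsilon$. On $[\underline\theta,1]$, define
$$W(\theta)=\min\Big\{\frac{\ln(\theta/\underline\theta)}L,\ \frac{(\ln(v_1/\theta))_+}{\ln(v_1/v_0)}\Big\}\in[0,1],\qquad \tilde G=G-\eta W .$$

The quantity $\theta W'$ equals $1/L$ below $v_0$. It lies in $[-1/\ln(v_1/v_0),\,1/L]$ between $v_0$ and $v_1$, and it vanishes above $v_1$. Once $\underline\theta<v_0$ and $\eta/L\le\min\{\gamma_1,(1-p)/4\}$, it follows that
$$0\le\theta\tilde G'\le\tilde g:=1-p-\eta/L .$$

The second condition in (6) reads
$$S+G(\theta')-G(\theta)\ge\eta W(\theta').$$
Both $S$ and $G(\theta')-G(\theta)$ are nonnegative, so it holds when $\theta'\ge v_1$. Suppose $\theta'<v_1$, and put $s=\phi/\theta'$.

- If $s\le s_1$, then $S\ge\gamma_1\ln(1/s)-h\ge1\ge\eta$.
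- If $s>s_1$, then $G(\theta')-G(\theta)\ge\gamma_1\ln(\theta'/\theta)\ge\gamma_1\beta(1-\theta)s\ge\eta$.

Proposition 3, with $g=1-p$, now gives
$$E\le\frac\delta h\Big(p+(1-p)m-\frac{\eta(m-1)}L\Big)=C(m)-\frac{\delta\eta(m-1)}{hL}.$$
Since $m\ge m^*>1$, the proof is complete. $\blacksquare$

The capacity is therefore approached slowly as outside attacks become rare. No dispatcher can improve the order of this convergence.

### C. The Optimal Reward

In [1], a UE facing unit reward $r_0$ and compromise state $\theta$ chooses a level $a^*(r_0,\theta)$. We adopt this response rule as a behavioral assumption and use two of its properties. The level $a^*(r_0,\theta)$ is at most the attack-free level $a^{\rm AF}(r_0)$, and it tends to $a^{\rm AF}(r_0)$ as $\theta\to0$. Tokens here are an accounting rule enforced by the operator, and we do not model a strategic game over them.

Let $b_0$ be the operator's benefit per task. A *design* consists of a reward $r_0\in(0,b_0)$ and an operating point whose dispatchers honor some level $a\le a^*(r_0,\Theta)$. Its utility is $(b_0-r_0)E$, as in [1].

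**Corollary 2.** *Let $m\ge m^*$. As $\epsilon\to0$, the supremum of the utility over all designs tends to*
$$\sup_{0<r_0<b_0}\,(b_0-r_0)\min\{a^{\rm AF}(r_0),\,C(m)\}.$$
*It is approached by designs with $\Theta\to0$.*

*Proof.* Every design has $E\le a\le a^{\rm AF}(r_0)$, and $E\le C(m)$ by Theorem 2. Conversely, fix $r_0$ and a positive $a<\min\{a^{\rm AF}(r_0),C(m)\}$. Theorem 1 gives operating points that honor $a$ and have $E\to a$ and $\Theta\to0$. For small $\epsilon$ they satisfy $a\le a^*(r_0,\Theta)$. $\blacksquare$

## VII. Numerical Examples

We evaluate the formulas at $\beta=0.2$ and $\delta=1$, one of the settings of [1]. The random-matching ceiling is $1/\tau=5$, and (13) gives $m^*\approx3.62$. The entries below are limiting values from Corollary 1 and Theorem 2, not simulation results.

| Tokens per UE, $m$ | Secure capacity $C(m)$ | Capacity with infection tolerated, $\bar C(m)$ |
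|---|---|---|
| $0+$ | 4.48 | 5.00 |
| 1 | 5.48 | 5.71 |
| 3.62 | 7.56 | 7.56 |
| 7.43 | 10.0 | 10.0 |
| 28.2 | 20.0 | 20.0 |

Fewer than eight tokens per UE double the ceiling. If any positive share of UEs recovers ten times faster and acts as the banks, Theorem 1 shows that $0.75$ tokens per UE let all the others reach level $10$.

## VIII. Conclusions

The ceiling $1/\tau$ depends on random matching. In a dense, well-mixed network with one-way infection and rare outside attacks, an operator that never observes infections can exceed it while keeping exchange reciprocal. The exact limit is (9). For identical UEs, the advice of [1] to avoid persistent infection maximizes throughput precisely when the token supply is at least $m^*$.

Our constructions need a high encounter rate, and the exact capacity at a prescribed finite rate remains open. It would also be useful to know the capacity when servers can occasionally infect requesters, or when failed tasks give the operator partial feedback.
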